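# Efficient estimation of population-level summaries when repeated measures outnumber subjects

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider semiparametric transition models with $n$ subjects and $m$ visits, in which each visit may have its own parameters and its own regression function. The target is the mean of an essentially arbitrary function of the whole trajectory, in the absence of dropout and under a given covariate regime. We construct an estimator that is asymptotically normal and efficient, with a consistent variance estimate, even when $m$ far exceeds $n$. For regression functions of smoothness $s$ in $d$ variables, it works for $m\le n^{2s/d-1-\gamma}$ with any $\gamma>0$. No estimator is root-$n$ consistent when $m\gg n^{2s/d-1}$. Plug-in estimators, however the model is fitted, can already fail when $m\gg n^{(2s-d)/(2s+d)}$. No Markov, mixing or trajectory-level positivity condition is used.

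## 1. Introduction

Our subject is the estimation of population-level summaries in semiparametric regression when each subject is measured many times. We ask how large the number of measurements can be before root-$n$ inference is lost, and which estimator reaches that limit.

The question comes from the hemoglobin study analyzed by Maity, Apanasovich and Carroll [6]. They estimated the proportion of children above a hemoglobin threshold at a given age, from four visits per child. Suppose instead that children are monitored frequently. Let $Y_j$ indicate anemia at visit $j$, let $A_j$ indicate treatment, let $Z$ be the mother's age, and suppose that

$$\operatorname{logit}\operatorname{pr}(Y_j=1\mid\text{past})=\beta_{j1}A_j+\beta_{j2}Y_{j-1}+\theta_j(Z),\qquad j=1,\dots,m.\tag{1.1}$$

One may want the proportion of children who, if always treated, would have a long run of anemic visits. Weighting is of no use, since no child in the sample may have followed that regime. Plugging in a fitted model is the method of [6], known in this setting as the g-formula [11]. It accumulates the errors of $m$ regressions.

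We study the following general model. There are $n$ independent subjects with common law $P$, each with baseline covariates $W$. At visit $j$, covariates $A_j$ and an indicator $\delta_j$ are drawn from an unknown distribution given the observed past. Let $H_j$ be everything observed up to and including $(A_j,\delta_j)$. If $\delta_j=1$, we observe a response $Y_j$ whose density given $H_j$ is

$$p(y,\eta_j),\qquad \eta_j=U_j\beta_j+\theta_j(Z_j)\in\mathbb R^r.\tag{1.2}$$

Here the $r\times q$ matrix $U_j$ and the point $Z_j\in[0,1]^d$ are known functions of $H_j$. The family $p$ may also depend on $j$ and $H_j$ in a known way, which we suppress. The parameter $\vartheta=(\beta_j,\theta_j)_{j\le m}$ lies in a known linear space $\Theta$. Requiring $\beta_1=\dots=\beta_m$ and $\theta_1=\dots=\theta_m$ gives a model of the type studied by Lin and Carroll [5] and in [6].

Let $Q$ be the law of a trajectory that has the same distribution of $W$ and the same densities (1.2), but in which $\delta_j\equiv1$ and the $A_j$ follow known conditional distributions. For a known function $G$ of the trajectory, we wish to estimate

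$$\kappa=E_Q(G).\tag{1.3}$$

For fixed $m$, plug-in theory is given in [6] and by Maity, Ma and Carroll [7]. The closest work with growing $m$ concerns policy evaluation. Yin and Wang [18] attain the information bound for additive rewards in finite-state Markov models, when $n$ exceeds a multiple of $m$. Ren et al. [10] obtain nearly horizon-free rates for time-homogeneous transitions. Kallus and Uehara [2] and Zhang et al. [19] obtain efficiency for richer models with $m$ fixed, and Kim, Kennedy and Naimi [3] handle many visits by changing the target to an incremental effect. Koltchinskii and Li [4] estimate general smooth functionals efficiently when the total dimension is of smaller order than $n$. We know of no efficiency result for (1.3) in nonlinear or semiparametric models with $m\gg n$.

Several of our tools are borrowed. Removing bias by Taylor expansion and independent subsamples follows [4] and [8]. Telescoping over visits, and comparison with an idealized unbiased estimator, follow [17] and [18]. The step that removes $m$ from the error is Lemma A.1, a variance bound that is applied recursively to its own coefficients.

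Section 2 gives the estimator, its limiting distribution and the lower bounds. Section 3 returns to (1.1), and Section 4 lists what remains open. Proofs are in the Appendix.

## 2. Semiparametric models with many repeated measures

### 2.1. Model component estimation

The numbers $d,q,r$ and $s,\alpha,\gamma>0$ are fixed. Constants $c,C>0$ do not depend on $n$, $m$ or $j$, while $P$, $Q$, $\Theta$ and $G$ may change with $n$. For $t=(\beta,g)$ put

$$x_jt=U_j\beta+g(Z_j),\qquad |t|^2=|\beta|^2+\int|g|^2,\qquad \|t\|=|\beta|+\sup|g|.$$

For $v=(v_1,\dots,v_m)$ put $|v|^2=\sum_j|v_j|^2$. Let $[\theta]_s$ be the Hölder seminorm of order $s$, computed from the derivatives of order $\lceil s\rceil-1$. Write $\mathcal L=\log p$, $\mathcal L_\eta$ for its gradient, and $D$ for differentiation in $\eta$.

**(C1)** An open convex set $\mathcal O$ contains the ball of radius $c$ about $\eta_j$, for every history. On $\mathcal O$, $p$ is positive and infinitely differentiable in $\eta$. There are functions $T(y)\in\mathbb R^r$ and $b(y)\ge1$ with $|T|\le b$, $|D^k\mathcal L|\le C_kb$ for $k\ge1$, and $E_\eta e^{cb}\le C$. The Fisher information $I(\eta)$ and the Jacobian of $\mu(\eta)=E_\eta T$ are symmetric, with eigenvalues at least $c$.

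**(C2)** $|U_j|\le C$. The density of $Z_j$ is at most $C$, both under $Q$ and on $\{\delta_j=1\}$ under $P$. For all $t$, $E_P(\delta_j|x_jt|^2)\ge c|t|^2$.

**(C3)** $m\le n^\alpha$ and $\sum_j[\theta_j]_s^2\le Cn^{2s/d-1-\gamma}$.

**(C4)** $|G|\le n^\alpha$ and $E_Q(G-\kappa)^4\le C$.

For indices in a compact set, (C1) covers regular exponential families, probit regression, and logistic or Student location families. Condition (C2) is the usual identification condition for a partially linear model, imposed one visit at a time. Condition (C4) covers every probability.

Fix $0<\varepsilon<\min\{1/4,\gamma d/(8s)\}$ and an integer $N\ge(2\alpha+3)/\varepsilon$. Set

$$K=\lceil n^{(1-4\varepsilon)/d}\rceil^d,\qquad n_0=\lfloor n^{1-\varepsilon}\rfloor,\qquad \rho=(K/n_0)^{1/2}\log n.$$

Then $\rho\le n^{-\varepsilon}$ for large $n$, and $\rho^2/n_0=o(1/n)$.

Divide $[0,1]^d$ into $K$ equal cubes. Let $\Pi$ be the $L^2$ projection onto functions that are polynomials of degree less than $s$ on each cube, and let $\mathcal S=\{(\beta,g):g=\Pi g\}$. Give $\mathcal S$ the orthonormal basis made of coordinate vectors and Legendre polynomials on the cubes. Transposes refer to this basis.

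We assume that $\Theta$ is closed in the norm $|\cdot|$, and is mapped into itself when $\Pi$ is applied to every $\theta_j$. Put $\Theta_K=\Theta\cap\mathcal S^m$. This allows any linear constraints on the $\beta_j$. It allows the $\theta_j$ to be unrestricted, equal, equal up to intercepts, or constant.

For a smooth function $f$ and points $u_1,\dots,u_N$ with mean $\bar u$, define

$$\mathcal Bf(u_\bullet)=\sum_{k=0}^N\frac1{k!}\operatorname{ave}D^kf(\bar u)[u_{a_1}-\bar u,\dots,u_{a_k}-\bar u].\tag{2.1}$$

The average is over the $k$-element subsets of $\{1,\dots,N\}$. This is the polar form [9] of a Taylor polynomial. If the $u_a$ are independent and concentrated near a common mean $\eta$, it is nearly unbiased for $f(\eta)$.

A *fold* is a set of $n_0$ subjects, and the same folds are used at every visit. Fix $j$ and drop it from the notation. An estimator *of order one* is the solution $t\in\mathcal S$, on one fold, of

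$$\sum_i\delta_ix_i^{\mathrm T}\{T(Y_i)-\mu(x_it)\}=0,$$

subject to $x_it\in\mathcal O$ whenever $\delta_i=1$. To form an estimator *of order $k+1$*, take $N$ estimators $t_1,\dots,t_N$ of order $k$, one estimator $\tilde t$ of order one, and one further fold, all on disjoint sets of subjects. With averages taken over the further fold, the new estimator is

$$\bar t+J^{-1}\operatorname{ave}\delta_ix_i^{\mathrm T}\{T(Y_i)-\mathcal B\mu(x_it_\bullet)\},\qquad J=\operatorname{ave}\delta_ix_i^{\mathrm T}D\mu(x_i\tilde t)x_i.\tag{2.2}$$

An estimator of order $N$ uses a bounded number of folds.

Call an event *overwhelming* if its complement has probability $O(n^{-A})$ for every $A$. Since $m\le n^\alpha$, such events may be intersected over visits.

**Lemma 2.1.** *Assume (C1), $|U_j|\le C$, $\vartheta_j\in\mathcal S$, and $c|t|^2\le E_P(\delta_j|x_jt|^2)\le C|t|^2$ on $\mathcal S$. Let $\hat t$ be an estimator of order $k\le N$ at visit $j$. There is a function $e$ of the data $(H_{ij},\delta_{ij}Y_{ij})$ used by $\hat t$ such that, given all the histories $H_{ij}$,*

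$$E(e)=0,\qquad \operatorname{cov}(e)\preceq (C/n_0)\,\mathrm{Id},\qquad \|e\|\le C\rho.\tag{2.3}$$

*With overwhelming probability, $\hat t$ is well defined and $\|\hat t-\vartheta_j-e\|\le C\rho^k$.*

### 2.2. Estimation of population-level summaries

Given $t=(t_{ja})_{j\le m,\,a\le N}$, let $\hat p_j(y\mid H_j)$ be the probability density proportional to the positive part of $\mathcal B\{p(y,\cdot)\}(x_jt_{j\bullet})$. Let $\widehat F(w;t)$ be the mean of $G$ for a trajectory that starts at $W=w$ and evolves as under $Q$, but with responses drawn from $\hat p_j$. It can be computed by simulation.

Split the subjects into three blocks. Blocks I and II each supply $N$ estimators of order $N$ at every visit, denoted by $t^{\mathrm I}$ and $t^{\mathrm{II}}$. Block I has one additional fold. Block III consists of the remaining $n-O(n_0)$ subjects.

Block I is used to choose weights. Let $\zeta_{ja}\in\mathcal S$ have independent coordinates equal to $\pm n_0^{-1/2}$ with equal probability. With averages over the additional fold, define

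$$\hat\omega_j=Nn_0\,E_\zeta\big\{\bar\zeta_j\operatorname{ave}\widehat F(W_i;t^{\mathrm I}+\zeta)\big\},\qquad \widehat M_j=\operatorname{ave}\delta_{ij}x_{ij}^{\mathrm T}I(x_{ij}\bar t^{\,\mathrm I}_j)x_{ij}.$$

The first is a gradient estimate by random perturbation, as in Spall [13]. Let $\widehat M$ be block diagonal with blocks $\widehat M_j$, and let $\hat v$ maximize $2\langle\hat\omega,v\rangle-\langle v,\widehat Mv\rangle$ over $\Theta_K$. Our estimator is

$$\hat\kappa=\operatorname*{ave}_{i\in\mathrm{III}}\Big[\widehat F(W_i;t^{\mathrm{II}})+\sum_j\delta_{ij}\big\langle x_{ij}\hat v_j,\ \mathcal B\{\mathcal L_\eta(Y_{ij},\cdot)\}(x_{ij}t^{\mathrm{II}}_{j\bullet})\big\rangle\Big]+\langle\widehat M\hat v-\hat\omega,\bar t^{\,\mathrm{II}}\rangle.\tag{2.4}$$

Let $\widehat V$ be $\langle\hat\omega,\hat v\rangle$ plus the sample variance of $\widehat F(W_i;t^{\mathrm{II}})$ in block III. If any step is undefined, set $\hat\kappa=\widehat V=0$.

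To state the result, put $F(W)=E_Q(G\mid W)$ and

$$S_v=\sum_j\delta_j\langle x_jv_j,\mathcal L_\eta(Y_j,\eta_j)\rangle,\qquad V=\operatorname{var}F+\sup_{v\in\Theta}\{2E_Q(GS_v)-E_P(S_v^2)\}.\tag{2.5}$$

Thus $V$ is the semiparametric information bound for $\kappa$. Define $V_K$ in the same way, with $\Theta_K$ in place of $\Theta$.

**Theorem 2.1.** *Assume (C1)–(C4). Then $V_K\le V\le C$. Uniformly over all $m$, $P$, $Q$, $\Theta$ and $G$ satisfying these conditions:*

*(i) the bounded Lipschitz distance between the law of $n^{1/2}(\hat\kappa-\kappa)$ and $\mathrm{Normal}(0,V_K)$ tends to zero;*

*(ii) $\widehat V-V_K\to0$ in probability.*

In particular, Wald intervals are asymptotically valid whenever $V_K$ is bounded away from zero.

**Corollary 2.1.** *Under (C1), (C2) and (C4), the conclusions hold in each of the following cases.*

*(a) The seminorms $[\theta_j]_s$ are bounded and $m\le n^{2s/d-1-\gamma}$.*

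*(b) The $\theta_j$ are constants and $m\le n^\alpha$.*

*(c) $d=1$, $m\le n^\alpha$, and $\theta_j(z)=\theta\{(j-1+z)/m\}$ with $[\theta]_s\le C$ for some $s>1/2$.*

Case (c) is a single unknown function of age, with visits in successive windows. There $\sum_j[\theta_j]_s^2\le Cm^{1-2s}$, so (C3) holds for small $\gamma$. Cases (a) and (b) are immediate.

The next result shows that the variance is optimal also when $m$ grows. Let $v$ attain the supremum defining $V_K$. Let $u(W)$ be $F-\kappa$ truncated at $\pm n^{1/4}$ and recentered. Let $P_\tau$ have parameter $\vartheta+\tau n^{-1/2}v$ and the law of $W$ multiplied by $1+\tau n^{-1/2}u$. Denote its summary by $\kappa_\tau$.

**Theorem 2.2.** *Assume (C1)–(C4) and $V_K\to V_\infty>0$. For any estimators $\tilde\kappa$ and any symmetric loss $\ell\ge0$ that is nondecreasing on $[0,\infty)$,*

$$\sup_{\mathcal I\ \mathrm{finite}}\ \liminf_n\ \max_{\tau\in\mathcal I}E_\tau\,\ell\{n^{1/2}(\tilde\kappa-\kappa_\tau)\}\ge E\,\ell\{\mathrm{Normal}(0,V_\infty)\}.$$

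*Under each $P_\tau$, $n^{1/2}(\hat\kappa-\kappa_\tau)$ converges to $\mathrm{Normal}(0,V_\infty)$.*

**Remark 2.1.** The difference $V-V_K$ is the squared information distance from the least favorable direction to $\Theta_K$. It tends to zero when the model and $G$ are fixed. The paths $P_\tau$ perturb $\theta_j$ by piecewise polynomials. The proof of the lower bound is unchanged if $v$ is replaced by a smooth $v'\in\Theta$ with $|v'-v|\to0$ and $\sum_j\|v_j'\|^2\le n^{1-c}$.

**Remark 2.2.** In [6], variance estimation requires either the solution of an integral equation or a bootstrap whose validity is conjectured. Here $\widehat V$ is a by-product of (2.4).

### 2.3. Limits on the number of measurements

Both results below concern the submodel with $r=1$, $q=0$, $Y_j\sim\mathrm{Normal}\{\theta_j(Z),1\}$, $W=Z$, $[\theta_j]_s\le1$ and $\sup|\theta_j|\le1$. Conditions (C1), (C2) and (C4) hold with absolute constants for all the laws used.

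**Theorem 2.3.** *Let $\theta_1=\dots=\theta_m$, $\delta_1=\dots=\delta_m$ and $G=1\{\sum_jY_j>0\}$. For every estimator $\tilde\kappa$ there is a law in this submodel for which*

$$\operatorname{pr}\Big[|\tilde\kappa-\kappa|\ge c\min\big\{1,\ n^{-1/2}(m/n^{2s/d-1})^{d/(4s+2d)}\big\}\Big]\ge1/4.$$

Thus the exponent in Corollary 2.1(a) is sharp. It is sharp even with one common function and whole clusters missing at random, as in [6]. The proof adapts the construction of Robins et al. [12].

**Theorem 2.4.** *Let $Z$ be uniform, let no responses be missing, and let the $\theta_j$ vary freely in the submodel. Let $\hat\theta_1,\dots,\hat\theta_m$ be any estimators that do not depend on $G$. Let $\hat\kappa_{\mathrm{plug}}$ be the average over $Z_1,\dots,Z_n$ of the fitted conditional mean of $G$. There are $\theta_1,\dots,\theta_m$ and an indicator $G$ for which*

$$\operatorname{pr}\big[|\hat\kappa_{\mathrm{plug}}-\kappa|\ge c\min\{1,\ m^{1/2}n^{-2s/(2s+d)}\}\big]\ge c.$$

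*If the $\theta_j$ are known to be constants, the same holds with $m^{1/2}/n$ in place of $m^{1/2}n^{-2s/(2s+d)}$.*

Hence no choice of smoother, and no bias correction of the fitted parameters, makes the plug-in principle work for $m\gg n^{(2s-d)/(2s+d)}$. Bickel and Ritov [1] studied limits of the plug-in principle in other settings. Our estimator escapes the theorem because the $\hat p_j$ are not required to belong to the model.

## 3. Application

Return to (1.1), with $Y_0$ included in $W$ and with bounded coefficients and functions. Suppose that $Z$ has a bounded density. Suppose also that, for each $j$ and each $(a,y)\in\{0,1\}^2$, the density of $Z$ on $\{\delta_j=1,A_j=a,Y_{j-1}=y\}$ is bounded below. Then

$$E_P(\delta_j|x_jt|^2)\ge c\sum_{a,y}\int\{\beta_1a+\beta_2y+g(z)\}^2dz\ge c'|t|^2,$$

so (C2) holds. Conditions (C1) and (C4) hold for every event $G$.

If treatment is assigned by a fair coin at each visit, a child follows the regime "always treat" with probability $2^{-m}$. Once $m\ge2\log_2n$, the sample contains no such child with probability tending to one. Nevertheless, for twice differentiable $\theta_j$ with bounded second derivatives, Theorem 2.1 gives efficient root-$n$ inference on any probability under that regime for $m\le n^{3-\gamma}$. At this smoothness, the Gaussian examples of Section 2.3 show plug-in estimators failing beyond $n^{3/5}$ and all estimators failing beyond $n^3$.

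## 4. Discussion

The number of visits affects first-order inference only through the total approximation error of the regression functions. The total number of parameters may greatly exceed $n$.

Some questions remain. We have not treated $m$ within a subpolynomial factor of $n^{2s/d-1}$, or adaptation to $s$. A common function evaluated at many distinct, unordered points may tolerate a larger $m$ than Corollary 2.1(a) allows, since Theorem 2.3 uses a covariate that is constant within subjects. Marginal models with random effects, including the Gaussian model fitted in [6], need not have the form (1.2). Finally, the number of folds is bounded but large, and we make no claim about small-sample performance.

## Appendix A: Technical arguments

### A.1. Preliminaries

*Polar forms.* For an expansion point $\eta$, write

$$\mathcal Tf(w_\bullet)=\sum_{k=1}^N\frac1{k!}\operatorname{ave}D^kf(\eta)[w_{a_1},\dots,w_{a_k}].$$

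Suppose $f$ is a polynomial of degree at most $N$. Then $f(\eta)+\mathcal Tf(u_\bullet-\eta)$ is the unique symmetric function that is affine in each $u_a$ and equals $f$ on the diagonal. It therefore does not depend on $\eta$, and it equals $\mathcal Bf(u_\bullet)$.

Apply this to the Taylor polynomial of a smooth $f$, and bound the remainder term by term. For $|w_a|\le C\rho$ this gives

$$|\mathcal Bf(\eta+w_\bullet)-f(\eta)-\mathcal Tf(w_\bullet)|\le C\rho^{N+1}\sup|D^{N+1}f|,\tag{A.1}$$

with the supremum over a ball of radius $C\rho$. On the same set,

$$\partial_{w_a}\mathcal Tf=N^{-1}Df(\eta)+O\big(\rho\max_{2\le k\le N}|D^kf(\eta)|\big).\tag{A.2}$$

Let $\Psi$ be real and affine in each of its arguments, and let $e_1,\dots,e_N$ be independent and satisfy (2.3). The Efron–Stein inequality gives

$$E\Psi(e_\bullet)=\Psi(0),\qquad \operatorname{var}\Psi(e_\bullet)\le (C/n_0)\sum_a\sup|\partial_a\Psi|^2.\tag{A.3}$$

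*Folds.* On $\mathcal S$ we have $|xt|\le C\|t\|\le CK^{1/2}|t|$. We use the matrix Bernstein inequality [14]. For independent centered symmetric matrices of order $k$, with norms at most $L$ and variance parameter $\sigma^2$, the norm of the sum exceeds $z$ with probability at most $2k\exp\{-z^2/(2\sigma^2+2Lz/3)\}$.

Take $L=CK$, $\sigma^2=Cn_0K$ and $z=n_0\rho$. It follows that the fold averages of $\delta x^{\mathrm T}x$ and $\delta x^{\mathrm T}I(\eta)x$ are within $\rho$ of their means, with overwhelming probability. Hence, with overwhelming probability, a fold is *regular*, meaning that $c|t|^2\le\operatorname{ave}\delta|xt|^2\le C|t|^2$ on $\mathcal S$. The same is true of block III.

On a regular fold, each cube contains at most $Cn_0/K$ observed subjects. Let $J=\operatorname{ave}\delta_ix_i^{\mathrm T}B_ix_i$, where the $B_i$ are symmetric with eigenvalues in $[c,C]$. Then, for $z_i\in\mathbb R^r$ and $\xi\in\mathcal S$,

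$$\begin{aligned}\|\operatorname{ave}\delta_ix_i^{\mathrm T}z_i\|&\le C\max|z_i|,&\qquad |\operatorname{ave}\delta_ix_i^{\mathrm T}z_i|^2&\le C\operatorname{ave}\delta_i|z_i|^2,\\ \|J^{-1}\xi\|&\le C\|\xi\|,& |J^{-1}\xi|&\le C|\xi|.\end{aligned}\tag{A.4}$$

The bounds on the right follow from regularity, and the first on the left follows from the cube counts.

For the remaining bound, let $J(\beta,g)=\xi$. Then $|\beta|\le C|\xi|\le C\|\xi\|$. Take the inner product of the equation with $(0,g1_\Delta)$, for a cube $\Delta$. This gives

$$cK^{-1}\sup_\Delta|g|^2\le CK^{-1}(\|\xi\|+|\beta|)\sup_\Delta|g|,$$

as required.

### A.2. Proof of Lemma 2.1

Condition on the histories. On a regular fold put $\xi=\operatorname{ave}\delta_ix_i^{\mathrm T}\{T(Y_i)-\mu(\eta_i)\}$. It is centered, with covariance at most $C/n_0$. Bernstein's inequality, applied to each coordinate, gives $\|\xi\|\le C\rho$ with overwhelming conditional probability.

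Let $\xi^\circ$ be $\xi1\{\|\xi\|\le C\rho\}$ minus its conditional mean. Then $\xi^\circ$ satisfies (2.3), and $\|\xi-\xi^\circ\|\le\rho^N$ with overwhelming probability.

For $k=1$, let $J_0=\operatorname{ave}\delta x^{\mathrm T}D\mu(\eta)x$. By (A.4), the map

$$t\mapsto t+J_0^{-1}\operatorname{ave}\delta x^{\mathrm T}\{T-\mu(xt)\}$$

sends $t$ to within $C\rho+C\|t-\vartheta_j\|^2$ of $\vartheta_j$. By Brouwer's theorem it has a fixed point within $C'\rho$ of $\vartheta_j$. The root is unique because $D\mu\succeq c$ on the convex set $\mathcal O$. Take $e=0$.

Now assume the result for some $k<N$, and let $e_1,\dots,e_N$ correspond to $t_1,\dots,t_N$ in (2.2). They are conditionally independent. In defining $e$, replace $\tilde t$ by $\vartheta_j$ if it is undefined or $\|\tilde t-\vartheta_j\|>C'\rho$, and set $e=0$ if the further fold is not regular. Otherwise put

$$\Psi(w_\bullet)=\bar w-J^{-1}\operatorname{ave}\delta_ix_i^{\mathrm T}\mathcal T\mu(x_iw_\bullet),\qquad e=J^{-1}\xi^\circ+\Psi(e_\bullet),$$

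where $\mathcal T\mu$ is expanded at $\eta_i$.

The map $\Psi$ is affine in each argument and $\Psi(0)=0$. If all $\|w_a\|\le C\rho$, then (A.2) and the definition of $J$ give

$$\partial_a\Psi=J^{-1}\operatorname{ave}\delta_ix_i^{\mathrm T}B_i'x_i,\qquad |B_i'|\le C\rho.$$

By (A.4), this operator has norm at most $C\rho$ for both $\|\cdot\|$ and $|\cdot|$. Conditioning also on $\tilde t$ and applying (A.3) proves (2.3).

Finally, by (A.1) and (A.4), with overwhelming probability the error of (2.2) is

$$J^{-1}\xi+\Psi(t_\bullet-\vartheta_j)+O(\rho^{N+1}).$$

Replacing $\xi$ by $\xi^\circ$ and $t_a-\vartheta_j$ by $e_a$ changes this by $O(\rho^N+\rho\cdot\rho^k)$. This completes the induction. ∎

### A.3. A variance bound that does not depend on $m$

Let $\mathcal F_1\subset\mathcal F_2\subset\cdots$ be $\sigma$-fields. Suppose that $e_{j1},\dots,e_{jN}$ are $\mathcal F_{j+1}$-measurable and that, given $\mathcal F_j$, they are independent and satisfy (2.3). Define the signed densities

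$$\tilde p_j(y\mid H_j)=p(y,\eta_j)+\mathcal T\{p(y,\cdot)\}(x_je_{j\bullet}),$$

each of which integrates to one. Let $\mathbb P_0$ be the empirical law of at least $n_0$ independent $\mathcal F_1$-measurable copies of $W$. Let $\widetilde Q$ be obtained from $Q$ by using $\mathbb P_0$ and the $\tilde p_j$. We write $Q\psi$ for $E_Q\psi$, and similarly for other measures.

**Lemma A.1.** *Assume (C1), $|U_j|\le C$, and $Q|x_jt|^2\le\Lambda|t|^2$ on $\mathcal S$ for all $j$, where $\Lambda\ge1$. For a bounded function $\psi$ of the trajectory, put $\psi_0=E_Q(\psi\mid W)$ and $\omega_j=Q\{\psi\,x_j^{\mathrm T}\mathcal L_\eta(Y_j,\eta_j)\}$. For large $n$,*

$$E(\widetilde Q\psi-Q\psi)^2\le C\Lambda n_0^{-1}\operatorname{var}_Q\psi,\tag{A.5}$$

$$E\Big(\widetilde Q\psi-\mathbb P_0\psi_0-\sum_j\langle\omega_j,\bar e_j\rangle\Big)^2\le C\Lambda Kn_0^{-2}\operatorname{var}_Q\psi.\tag{A.6}$$

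*Proof.* Let $\psi_j=E_Q(\psi\mid H_j,Y_j)$ and $\sigma_j^2=\operatorname{var}_Q(\psi_j\mid H_j)$. Then $\sum_jQ\sigma_j^2\le\operatorname{var}_Q\psi$. Define tensor-valued bounded functions of $H_j$ by

$$z_{jk}=\int\psi_j\,D^kp(y,\eta_j)\,dy,\qquad \Xi_{jk}=(x_j^{\mathrm T})^{\otimes k}z_{jk}\in\mathcal S^{\otimes k}.$$

Since $\int D^kp\,dy=0$ for $k\ge1$, the Cauchy–Schwarz inequality gives $|z_{jk}|\le C\sigma_j$. Using Euclidean norms for tensors, we claim that

$$Q|\Xi_{jk}|^2\le CK^kQ\sigma_j^2,\qquad |Q\Xi_{jk}|^2\le C\Lambda K^{k-1}Q\sigma_j^2.\tag{A.7}$$

The first bound uses $|x_j|^2\le CK$. For the second, pair $Q\Xi_{jk}$ with a unit tensor $\Gamma$ and use Cauchy–Schwarz. Then bound $k-1$ factors of $x_j$ by their norm:

$$Q|x_j^{\otimes k}\Gamma|^2\le CK^{k-1}Q|(x_j\otimes\mathrm{Id})\Gamma|^2\le C\Lambda K^{k-1}.$$

Telescoping over visits gives the exact identity

$$\widetilde Q\psi-Q\psi=(\mathbb P_0\psi_0-Q\psi)+\sum_j\sum_{k=1}^N\frac1{k!}\operatorname{ave}\langle\widetilde Q\Xi_{jk},\,e_{ja_1}\otimes\dots\otimes e_{ja_k}\rangle.\tag{A.8}$$

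The tensor $\widetilde Q\Xi_{jk}$ is $\mathcal F_j$-measurable. So the terms indexed by $j$ are martingale differences, and they are orthogonal to the first term. By conditional independence, each inner product has conditional second moment at most $(C/n_0)^k|\widetilde Q\Xi_{jk}|^2$.

We show by induction on $l$ that

$$E(\widetilde Q\psi-Q\psi)^2\le\lambda\operatorname{var}_Q\psi$$

for every bounded function $\psi$ of $H_l$, with a number $\lambda\ge1/n_0$ chosen below. Here $H_{m+1}$ denotes the whole trajectory. The case $l=1$ is clear.

If $\psi$ is a function of $H_{l+1}$, only $j\le l$ occur in (A.8). The induction hypothesis then applies to every coordinate of $\Xi_{jk}$. Together with (A.7), it gives

$$E|\widetilde Q\Xi_{jk}-Q\Xi_{jk}|^2\le C\lambda K^kQ\sigma_j^2,\qquad E|\widetilde Q\Xi_{jk}|^2\le C(\Lambda K^{k-1}+\lambda K^k)Q\sigma_j^2.\tag{A.9}$$

Sum over $j$ and $k$, and use $K\le n_0$. We obtain

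$$E(\widetilde Q\psi-Q\psi)^2\le\{C_1\Lambda/n_0+C_1\lambda K/n_0\}\operatorname{var}_Q\psi,$$

where $C_1\ge1$ does not depend on $l$ or $\lambda$. Take $\lambda=2C_1\Lambda/n_0$. Since $C_1K/n_0\le1/2$ for large $n$, the induction closes, proving (A.5).

For (A.6), note that $Q\Xi_{j1}=\omega_j$. After subtracting $\langle\omega_j,\bar e_j\rangle$ in (A.8), use the first bound in (A.9) for $k=1$ and the second for $k\ge2$. Each contributes at most $C\Lambda Kn_0^{-2}Q\sigma_j^2$. ∎

### A.4. Small changes of the model

**Lemma A.2.** *Assume (C1), (C2) and $m\le n^\alpha$. Multiply the law of $W$ by $1+o_0(W)$, where $Eo_0=0$, and replace $\eta_j$ by $\eta_j+o_j(H_j)$. Suppose that $h^2=\sum_{j=0}^m\sup|o_j|^2=O(n^{-c})$. Use primes for the new model. Let $R$ be $dP'/dP$ or $dQ'/dQ$, with $L^k$ norms taken under $P$ or $Q$ respectively. Then:*

*(i) $\|R-1\|_k\le C_kh$ for every $k\ge2$.*

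*(ii) If $\|X\|_4\le n^C$, then $\|(R-1)X\|_2\le h^{1/2}\|X\|_2+O(n^{-A})$ for every $A$. The same holds with $R^{1/2}$ in place of $R$.*

*(iii) $\|R^{1/2}S_v'-S_v\|_2\to0$, uniformly over $v$ with $|v|\le C$ and $\max_j\|v_j\|\le n^C$.*

*Proof.* The partial products $R_j$ of $R$ form a martingale. By (C1), the $j$th factor differs from one by at most $C_k\sup|o_j|$ in conditional $L^k$ norm. The Burkholder and Minkowski inequalities give

$$\|R_j-1\|_k^2\le C\sum_{l\le j}\|R_{l-1}\|_k^2\sup|o_l|^2.$$

Since $h\to0$, induction on $j$ gives (i).

For (ii), split according to whether $|R-1|\le h^{1/2}$. On the complement, use Hölder's inequality and (i) with large $k$. Note also that $|R^{1/2}-1|\le|R-1|$.

For (iii), the terms of $S_v$ are orthogonal, so $\|S_v\|_2\le C|v|$. Moreover,

$$\|S_v'-S_v\|_2\le C\sum_j\sup|o_j|\,|v_j|\le Ch|v|.$$

Now apply (ii) to $X=S_v'$. ∎

Assume also (C4). By (i), $|\kappa'-\kappa|\le Ch$. By (ii), the fourth-moment bound in (C4) remains valid in the new model, with a new constant. So do the inequalities

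$$c|t|^2\le E_P(\delta_j|x_jt|^2)\le C|t|^2,\qquad E_Q|x_jt|^2\le C|t|^2\qquad(t\in\mathcal S).\tag{A.10}$$

Further, $E_{Q'}(GS_v')=E_Q\{R^{1/2}(G-\kappa)\cdot R^{1/2}S_v'\}$. Hence (ii) and (iii) show that both terms inside the supremum in (2.5) change by $o(1)$, uniformly over bounded subsets of $\Theta_K$.

The maximizers are bounded, by (A.10). Also, $F'-F=E_Q\{(G-\kappa)(R/(1+o_0)-1)\mid W\}$ tends to zero in $L^2$. Therefore $V_K'-V_K\to0$.

### A.5. Proof of Theorem 2.1

We have $E_PS_v^2\ge c|v|^2$ and $|E_Q(GS_v)|\le C|v|$, which give $V_K\le V\le C$. For the rest it suffices to argue along an arbitrary sequence of models.

*Step 1: reduction to $\vartheta\in\Theta_K$.* Replace $\theta_j$ by $\Pi\theta_j$. Since $\sup|\theta_j-\Pi\theta_j|\le C[\theta_j]_sK^{-s/d}$, condition (C3) gives

$$nh^2\le Cn^{-\gamma+8\varepsilon s/d}\to0.$$

The chi-square divergence between the two laws of the sample is at most $(1+Ch^2)^n-1\to0$. Moreover, $\kappa$ changes by $o(n^{-1/2})$ and $V_K$ by $o(1)$. We may therefore assume that $\vartheta\in\Theta_K$, with (A.10) in place of the density and identification conditions in (C2).

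Let $\omega_j$ be as in Lemma A.1 with $\psi=G$. Put $M_j=E_P\{\delta_jx_j^{\mathrm T}I(\eta_j)x_j\}$, and let $v$ maximize $2\langle\omega,v\rangle-\langle v,Mv\rangle$ over $\Theta_K$. Then $|\omega|+|v|\le C$ and $V_K=\operatorname{var}F+\langle\omega,v\rangle$.

*Step 2: the simulated mean.* Let $e_{ja}$ be the variables given by Lemma 2.1 in block II. Condition (C1) bounds the integral of $\sup_{|\eta'-\eta_j|\le C\rho}|D^kp(y,\eta')|$ by a constant. Hence, by (A.1) and (A.2), with overwhelming probability

$$\int\big|\mathcal B\{p(y,\cdot)\}(x_jt^{\mathrm{II}}_{j\bullet})-\tilde p_j\big|\,dy\le C\rho^N$$

for all $j$ and all histories.

Also $|\tilde p_j/p-1|\le C\sum_{k=1}^N(\rho b)^k$. Thus $\tilde p_j$ is negative only where $b\ge c/\rho$, and its negative part has mass $O(\rho^N)$. It follows that $\int|\hat p_j-\tilde p_j|\,dy\le C\rho^N$.

Let $\widetilde F$ be defined like $\widehat F$, but with the $\tilde p_j$. Since the $\hat p_j$ are probability densities,

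$$\sup_w|\widehat F-\widetilde F|\le n^\alpha\{(1+C\rho^N)^m-1\}=O(n^{-3}).\tag{A.11}$$

Apply (A.6) with $\Lambda=C$, taking $\mathcal F_j$ to be generated by the $H_{ij}$ in block II and the $W_i$ in block III. Since $K/n_0^2=o(1/n)$,

$$\operatorname*{ave}_{\mathrm{III}}\widehat F(W_i;t^{\mathrm{II}})=\operatorname*{ave}_{\mathrm{III}}F(W_i)+\langle\omega,\bar e\rangle+o_p(n^{-1/2}).\tag{A.12}$$

*Step 3: the weights.* In block I, the errors from Lemma 2.1 still satisfy (2.3) after the $\zeta_{ja}$ are added. We include the $\zeta$'s of earlier visits in $\mathcal F_j$. On one overwhelming event, (A.11) holds for every value of $\zeta$. So (A.6) gives

$$\operatorname{ave}\widehat F(W_i;t^{\mathrm I}+\zeta)=(\text{a term free of }\zeta)+\langle\omega,\bar\zeta\rangle+\mathrm{Rem},\qquad E_\zeta\mathrm{Rem}^2=O_p(K/n_0^2).$$

The coordinates of $(Nn_0)^{1/2}\bar\zeta$ are centered and orthonormal. Bessel's inequality therefore yields

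$$|\hat\omega-\omega|^2\le Nn_0E_\zeta\mathrm{Rem}^2=O_p(\rho^2).$$

By Section A.1 and the Lipschitz continuity of $I$, the operator norm of $\widehat M-M$ is $O_p(\rho)$. Since $M\succeq c$, it follows that $|\hat v-v|=O_p(\rho)$.

*Step 4: the score term.* By (A.1), (A.2) and Lemma 2.1, the averaged sum over $j$ in (2.4) equals

$$\operatorname*{ave}_{\mathrm{III}}S_{\hat v}-\langle M\hat v,\bar e\rangle+\sum_j\Psi_j(e_{j\bullet})+O_p(mK^{1/2}\rho^N),$$

where

$$\Psi_j(w_\bullet)=\operatorname*{ave}_{\mathrm{III}}\delta_{ij}\big\langle x_{ij}\hat v_j,\mathcal T\{\mathcal L_\eta(Y_{ij},\cdot)\}(x_{ij}w_\bullet)\big\rangle+\langle M_j\hat v_j,\bar w\rangle.$$

The $O_p$ term is $o_p(n^{-1/2})$. When block III is regular, (A.2) and (A.4) bound $|\partial_a\Psi_j|^2$ by

$$\Gamma_j=C\big|\operatorname{ave}\delta x^{\mathrm T}(D^2\mathcal L)x\hat v_j+M_j\hat v_j\big|^2+C\rho^2\operatorname{ave}\delta b^2|x\hat v_j|^2.$$

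Given block I, the first term is the squared norm of a centered average, because $E(D^2\mathcal L\mid H_j)=-I(\eta_j)$. Hence

$$E(\Gamma_j\mid\text{block I})\le C(K/n+\rho^2)|\hat v_j|^2,\qquad\text{so that}\qquad\sum_j\Gamma_j=O_p(\rho^2).$$

Given blocks I and III, (A.3) shows that the $\Psi_j(e_{j\bullet})$ are martingale differences. Their total variance is $O_p(\rho^2/n_0)=o_p(1/n)$.

*Step 5: conclusion.* The vector $\widehat M\hat v-\hat\omega$ is orthogonal to $\Theta_K$, and $\vartheta\in\Theta_K$. The last term of (2.4) is therefore $\langle\widehat M\hat v-\hat\omega,\bar e\rangle+O_p(m^{1/2}\rho^N)$.

Collecting this with (A.12) and Step 4, the coefficient of $\bar e$ is

$$\omega-\hat\omega+(\widehat M-M)\hat v.$$

It depends only on block I and has norm $O_p(\rho)$. Its contribution thus has conditional variance $O_p(\rho^2/n_0)=o_p(1/n)$. Replacing $\hat v$ by $v$ in the average of $S_{\hat v}$ costs $O_p(\rho n^{-1/2})$. We conclude that

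$$\hat\kappa-\kappa=\operatorname*{ave}_{\mathrm{III}}\{F(W_i)-\kappa+S_{v,i}\}+o_p(n^{-1/2}).$$

The summands are independent and centered, with variance $V_K$. Burkholder's inequality gives

$$E_PS_v^4\le C\Big(\sum_j\|v_j\|\,|v_j|\Big)^2\le CK.\tag{A.13}$$

Their third absolute moment is therefore $O(K^{1/2})=o(n^{1/2})$, and Lindeberg's replacement argument proves (i).

For (ii), Step 3 gives $\langle\hat\omega,\hat v\rangle-\langle\omega,v\rangle\to0$. Next apply (A.5) with the law of $W$ replaced by a point mass at $w$. The choice $\Lambda=CK$ is always permitted, so

$$E\{\widetilde F(w)-F(w)\}^2\le C(K/n_0)\operatorname{var}_Q(G\mid W=w).$$

Blocks II and III are independent. With (A.11), this shows that $\operatorname{ave}_{\mathrm{III}}(\widehat F-F)^2\to0$ in probability. The sample variance of the $F(W_i)$ is consistent by (C4). ∎

### A.6. Proof of Theorem 2.2

Lemma A.2 applies to $P_\tau$, with $h^2\le C\tau^2(K/n+n^{-1/2})$. Let $R_\tau$ be the likelihood ratio for one subject, and let $S_{v,\tau}$ be the score $S_v$ evaluated under $P_\tau$. Then

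$$2n^{1/2}\,\partial_\tau R_\tau^{1/2}=R_\tau^{1/2}\Big\{\frac{u}{1+\tau n^{-1/2}u}+S_{v,\tau}\Big\}=u+S_v+o(1).$$

The last equality holds in both $L^2(P)$ and $L^2(Q)$, uniformly for bounded $\tau$.

Under $P$, the variable $u+S_v$ has variance $V_\infty+o(1)$. It satisfies Lindeberg's condition, by (C4) and (A.13). The usual expansion of a product of root likelihood ratios [15, proof of Theorem 7.2] gives local asymptotic normality with information $V_\infty$.

Under $Q$, the same derivative formula gives

$$n^{1/2}(\kappa_\tau-\kappa)=\tau E_Q\{(G-\kappa)(u+S_v)\}+o(1)=\tau V_\infty+o(1).$$

For a locally asymptotically normal family with information $I$ and parameter derivative $\dot\kappa$, the local asymptotic minimax theorem [16, Theorem 3.11.5] gives the stated bound with variance $\dot\kappa^2/I$. Here this equals $V_\infty$.

For the last assertion, $\theta_j-\Pi\theta_j$ does not change along the path. By Section A.4, the bounds (A.10), the moment bound and the limit of $V_K$ are all preserved. The proof of Theorem 2.1 therefore applies under $P_\tau$. ∎

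### A.7. Proof of Theorem 2.3

Let $\varphi$ be smooth and compactly supported in $(0,1)^d$, with $\sup|\varphi|=1$, and odd under $z_1\mapsto1-z_1$. Divide the unit cube into $K'$ equal cubes, and let $\varphi_\Delta$ be the rescaled copy of $\varphi$ on the cube $\Delta$. For independent uniform signs $\nu_\Delta$, put $\nu(z)=\sum_\Delta\nu_\Delta\varphi_\Delta(z)$.

Let $(\delta,Z)$ have density $1/2$ when $\delta=1$, and $\{1+\nu(z)/2\}/2$ when $\delta=0$. Consider the two hypotheses $\theta=\pm h\nu$, where

$$K'\asymp\min\{(mn^2)^{d/(2s+d)},n^2\},\qquad h=c_1(K'/m)^{1/2}/n.$$

For small $c_1$ we have $[\theta]_s\le1$ and $m^{1/2}h\le1$. With $\Phi$ the standard normal distribution function, whatever the signs,

$$\kappa_\pm=\frac12\pm\frac14\int\varphi\{\Phi(m^{1/2}h\varphi)-1/2\}.$$

Hence $\kappa_+-\kappa_-\ge cK'^{1/2}/n$, which has the order stated in the theorem.

The variables $(\delta_i,Z_i)$ have the same joint law under both mixtures. Given them, the signs remain independent. In a cube with no missing subject, the sign remains uniform, so the responses there have the same law under both hypotheses. In any other cube, convexity bounds the Kullback–Leibler divergence by $2mh^2$ times the number of observed subjects in it.

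The expected number of pairs consisting of one observed and one missing subject in the same cube is at most $n^2/(4K')$. The total divergence is therefore at most $mh^2n^2/(2K')=c_1^2/2\le1/2$. Pinsker's inequality and the two-point testing bound complete the proof. ∎

### A.8. Proof of Theorem 2.4

Take $K'\asymp n^{d/(2s+d)}$ and $h=c_1K'^{-s/d}$. Let $\theta_j=h\sum_\Delta\nu_{j\Delta}\varphi_\Delta$, with all signs independent and uniform. For each realization of the signs, use

$$G=1\Big[\sum_j\{Y_j-\theta_j(Z)\}^2\le m\Big].$$

Then $\kappa=\operatorname{pr}(\chi_m^2\le m)$. The fitted conditional mean at $Z_i$ is $\operatorname{pr}\{\chi_m^2(L_i)\le m\}$, with noncentrality $L_i=\sum_j(\hat\theta_j-\theta_j)^2(Z_i)$.

The derivative of this probability in $L$ is minus the density of $\chi^2_{m+2}(L)$ at $m$. For $L\le m^{1/2}$, that density is at least $cm^{-1/2}$, by its Poisson mixture representation and Stirling's formula. Hence

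$$\kappa-\hat\kappa_{\mathrm{plug}}\ge c\,n^{-1}\sum_i\min(1,L_i/m^{1/2})\ge c\,\bar\pi\min(1,m^{1/2}h^2/4),$$

where $\bar\pi$ is the fraction of pairs $(i,j)$ with $|\hat\theta_j-\theta_j|(Z_i)\ge h/2$.

Fix $(i,j)$. With probability at least $c$, we have $|\varphi_\Delta(Z_i)|\ge1/2$ for the cube $\Delta$ containing $Z_i$. Given $Z_i$ and the other signs, the divergence between the two values of $\nu_{j\Delta}$ is at most $2h^2(1+n/K')$. This is at most $1/2$ for small $c_1$. So $\hat\theta_j(Z_i)$ fails to have the sign of $\theta_j(Z_i)$ with conditional probability at least $1/4$.

Thus $E\bar\pi\ge c$. Since $\bar\pi\le1$, we get $\operatorname{pr}(\bar\pi\ge c/2)\ge c/2$. This holds on average over the signs, and hence for some choice of them. For constant $\theta_j$, repeat the argument with $K'=1$, $\varphi\equiv1$ and $h=c_1n^{-1/2}$. ∎

## References

[1] Bickel, P. J. and Ritov, Y. (2003). Nonparametric estimators which can be "plugged-in". *Ann. Statist.* **31** 1033–1053.

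[2] Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. *J. Mach. Learn. Res.* **21**(167) 1–63.

[3] Kim, K., Kennedy, E. H. and Naimi, A. I. (2019). Incremental intervention effects in studies with dropout and many timepoints. arXiv:1907.04004.

[4] Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. arXiv:2310.16129.

[5] Lin, X. and Carroll, R. J. (2006). Semiparametric estimation in general repeated measures problems. *J. R. Stat. Soc. Ser. B* **68** 69–88.

[6] Maity, A., Apanasovich, T. V. and Carroll, R. J. (2008). Estimation of population-level summaries in general semiparametric repeated measures regression models. arXiv:0805.2276.

[7] Maity, A., Ma, Y. and Carroll, R. J. (2007). Efficient estimation of population-level summaries in general semiparametric regression models. *J. Amer. Statist. Assoc.* **102** 123–139.

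[8] Newey, W. K. and Robins, J. M. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[9] Ramshaw, L. (1989). Blossoms are polar forms. *Comput. Aided Geom. Design* **6** 323–358.

[10] Ren, T., Li, J., Dai, B., Du, S. S. and Sanghavi, S. (2021). Nearly horizon-free offline reinforcement learning. *Adv. Neural Inf. Process. Syst.* **34**.

[11] Robins, J. (1986). A new approach to causal inference in mortality studies with a sustained exposure period. *Math. Modelling* **7** 1393–1512.

[12] Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* **3** 1305–1321.

[13] Spall, J. C. (1992). Multivariate stochastic approximation using a simultaneous perturbation gradient approximation. *IEEE Trans. Automat. Control* **37** 332–341.

[14] Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.* **12** 389–434.

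[15] van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press.

[16] van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

[17] Xie, T., Ma, Y. and Wang, Y.-X. (2019). Towards optimal off-policy evaluation for reinforcement learning with marginalized importance sampling. *Adv. Neural Inf. Process. Syst.* **32**.

[18] Yin, M. and Wang, Y.-X. (2020). Asymptotically efficient off-policy evaluation for tabular reinforcement learning. arXiv:2001.10742.

[19] Zhang, R., Zhang, X., Ni, C. and Wang, M. (2022). Off-policy fitted Q-evaluation with differentiable function approximators: Z-estimation and inference theory. arXiv:2202.04970.
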